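# Polynomial Lower Bounds for the Warm-up of Adaptive Exponential Integration in Black-Box Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box variational inference approximates a distribution using only values of its unnormalized log-density. On a Gaussian target, the adaptive exponential integrator of Che, Chen, Huang, Mao and Wang needs a number of iterations logarithmic in the initial error, provided that expectations are exact. We show that this guarantee fails with independent Monte Carlo samples, already for one Gaussian component. Let $R$ be the normalized initial error of the mean. In dimension two, started from the exact covariance, the algorithm needs $R^{c}$ evaluations with high probability. This holds for every scheduler and all batch sizes above a constant. In large dimension $d$, we construct an initialization that needs $\Omega(dR^2)$ evaluations to halve the error, a cost linear in the initial Kullback–Leibler divergence. Here the batch size is at least $Cd^2$, the scheduler is nonincreasing and falls below a small constant within a bounded number of steps, and $R^2\le\exp(d^{1/30})$. For such batches and constant schedulers, we prove a matching upper bound and show that antithetic sampling restores the logarithmic count, both over horizons up to $\exp(d^{1/30})$. Finally, with the default batch size $4d$, a scheduler bounded below and $R\ge d^{1/4}$, an initially exact covariance collapses in high dimension.

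## 1. Introduction

Bayesian inference often requires approximating a density $\pi\propto e^{-\Phi_R}$ whose potential can be evaluated but not differentiated. Black-box variational inference (BBVI) minimizes $\mathrm{KL}[\rho\Vert\pi]$ over a parametric family and estimates the gradients from sampled values of $\Phi_R$. Each value may require a forward simulation, so the number of evaluations measures the cost.

Che et al. [1] discretize the natural-gradient flow with an exponential covariance update and an adaptive time step. For Gaussian targets and exact expectations, their Theorem 1 gives an iteration count logarithmic in the accuracy and in the initial errors. For sampled expectations, their Theorem 2 gives almost-sure convergence under a boundedness assumption, without a rate. They also observe exponential convergence in noisy experiments. It is therefore natural to ask whether the logarithmic count holds for the sampled algorithm, perhaps with a larger batch or a better scheduler. We show that it does not, and we determine the additional cost in a high-dimensional regime.

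### 1.1. Contributions

Let $R$ be the normalized initial error of the mean and $J$ the batch size.

1. In the plane, from the exact covariance, $R^c$ evaluations are necessary (Theorem 1). The scheduler and the batch sizes $J\ge J_0$ may depend arbitrarily on the past.
2. In large dimension, with $J\ge Cd^2$ and a nonincreasing scheduler that becomes small within a bounded number of steps, we construct an initialization from which the squared error decreases by only $O(1/d)$ per evaluation, for $\exp(d^{1/30})$ iterations (Theorem 2).
3. For constant schedulers, with the same batches and horizon, we prove that this rate is sharp and that antithetic sampling removes the slowdown (Theorem 3).
4. With $J=4d$, as in the experiments of [1], a scheduler bounded below and $R\ge d^{1/4}$, the smallest eigenvalue of an initially exact covariance decays exponentially over that horizon when $d$ is large (Proposition 4).

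### 1.2. Preliminaries and literature review

#### 1.2.1. Natural gradient

The Gaussian natural-gradient flow and its affine invariance are studied in [2]. Besides [1], the closest work is that of Lai and Chen [3]. They analyze the exponential update for smooth, strongly log-concave targets. From the inverse-Hessian covariance, their stochastic bound is logarithmic in the initial objective gap, but it uses sampled gradients and Hessians. Their sharp examples concern the condition number of non-Gaussian targets. Our Theorem 1 uses the same initialization on a perfectly conditioned target, and shows that the function-value scheme has no logarithmic guarantee. Other stochastic upper bounds appear in [4, 5].

Exponential covariance updates go back to natural evolution strategies [6]. A deterministic analysis of a related method on quadratics is given in [7].

#### 1.2.2. Black-box variational inference

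Score-function estimators are known to have large variance [8]. Here the variance does more than restrict the step size: it changes the covariance, which is also the preconditioner. Park, Jang and Chen [9] prove oracle lower bounds for ill-conditioned non-Gaussian targets. Our bounds concern a specific algorithm, as they must, since $O(d^2)$ values determine a quadratic.

We borrow three ideas. Noncommuting random products separate singular values [10]. A resolvent with a moving shift can serve as a potential [11]. Antithetic pairs [12] cancel the linear term in curvature estimates, as in [13].

### 1.3. Organization

Section 2 specifies the iteration, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2. Adaptive exponential integration with sampled expectations

Let $\pi=\mathcal N(m_\star,C_\star)$ on $\mathbb R^d$, and consider one variational component $\mathcal N(m_n,C_n)$. Following [1], set
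$$v_n=C_\star^{-1/2}(m_n-m_\star),\qquad \Sigma_n=C_\star^{-1/2}C_nC_\star^{-1/2}=L_nL_n^T .$$
The KL divergence equals $\frac12(\|v_n\|^2+\operatorname{tr}\Sigma_n-d-\log\det\Sigma_n)$. Unmarked norms are Euclidean or spectral. We often drop $n$ and mark the next iterate by a prime.

Put $M=L^TL$, $A=M-I$ and $g=L^Tv$. The centered log-density ratio and its variance under $\mathcal N(0,I)$ are
$$f(\theta)=\tfrac12(\theta^TA\theta-\operatorname{tr}A)+g^T\theta,\qquad V=\tfrac12\|A\|_F^2+\|g\|^2 .$$
Each iteration draws independent $\theta_1,\dots,\theta_J\sim\mathcal N(0,I)$. With $f_j=f(\theta_j)$ and sample mean $\bar f$, it forms
$$\hat E=\frac1{J-1}\sum_j(f_j-\bar f)\theta_j\theta_j^T=A+\Omega,\qquad \hat g=\frac1{J-1}\sum_j(f_j-\bar f)\theta_j=g+u. \tag{1}$$
The errors $\Omega$ and $u$ have mean zero, as assumed in [1]. Write $\tau_n=\Delta t_{\max}\eta(t_n)$ for the scheduled step, and fix the stability parameter $\beta\in(0,1]$. The update is
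$$h=\min\{\tau_n,\beta/\|\hat E\|\},\quad Y=h\hat E,\quad G=e^Y,\qquad v'=v-hL\hat g,\quad L'=LG^{-1/2}. \tag{2}$$
Normalizing (1) by $J$ only rescales $\tau_n$. Choosing another square root of $\Sigma$ does not change the law of $(v_n,\Sigma_n)$. We have $\|Y\|\le1$ and
$$M'=G^{-1/2}MG^{-1/2},\quad g'=G^{-1/2}(g-hM\hat g),\quad \|v'\|^2=\|v\|^2-2hg^T\hat g+h^2\hat g^TM\hat g. \tag{3}$$

With exact expectations and constant $\tau_n\le1$, Theorem 1 of [1] gives accuracy $\epsilon\in(0,\frac12)$ after $O(N_\circ)$ iterations, where
$$N_\circ=\|\log\Sigma_0\|+\log(1+\|v_0\|)+\log(1/\epsilon).$$

## 3. Theoretical results

### 3.1. Lower bounds

#### 3.1.1. Two-dimensional case

In the first example, only the initial mean is wrong. The proof is in Appendix B.

**Theorem 1.** *For each $\beta\in(0,1]$ there are $c,J_0,R_0>0$ with the following property. Let $d=2$, $\Sigma_0=I$ and $\|v_0\|=R\ge R_0$. Let $\tau_n>0$ and $J_n\ge J_0$ be arbitrary functions of the history before the $n$th batch is drawn. Then, with probability at least $1-R^{-c}$,*
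$$\|v_n\|^2\ge R^{1.9}\qquad\text{for all } n \text{ with }\ \sum_{k<n}J_k\le R^{c}.$$

This includes the choice $\Delta t_{\max}=\beta=0.9$ of [1], with cosine or Robbins–Monro schedulers.

#### 3.1.2. High-dimensional case

In high dimension we obtain the sharp order. Write $N_d=\exp(d^{1/30})$. The proof is in Appendix C.

**Theorem 2.** *For each $\beta\in(0,1]$ there is $\tau_\star\in(0,1)$ such that, for each integer $n_0\ge0$, the following holds with some $C=C(\beta,n_0)$. Let $d\ge C$ and $J\ge Cd^2$. Let $1\ge\tau_0\ge\tau_1\ge\dots>0$ be deterministic, with $\tau_{n_0}\le\tau_\star$. For $R\ge1$, start from*
$$\Sigma_0=\operatorname{diag}(R^{-2},1,\dots,1),\qquad v_0=Re_1. \tag{4}$$
*Then, with probability at least $1-1/N_d$,*
$$\|v_n\|^2\ge R^2-C\,\frac{nJ}{d}\qquad\text{for all } n\le N_d .$$

If $2\le R\le\sqrt{N_d}$, halving the error therefore costs $\Omega(dR^2)$ evaluations. The initial KL divergence is of order $R^2$, whereas $N_\circ=O(\log(R/\epsilon))$. Every fixed nonincreasing scheduler tending to zero is covered when $d$ is large.

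*Remark 1 (heuristic).* The matrix $A$ does not depend on $g$, but its estimate has noise of size $\|g\|\sqrt{d/J}$. Exponentiating this noise increases $\operatorname{tr}\Sigma^{-1}$ at a relative rate of order $h^2\|g\|^2d/J$. The entropy term decreases it at rate at most $h$. The covariance thus deforms until $h\|g\|^2\lesssim J/d$. By (3), this quantity also governs the progress of the mean. ◊

### 3.2. Matching upper bound and antithetic sampling

The antithetic variant evaluates $f$ at $\pm\theta_j$. In (1) it uses the even part $\frac12(f(\theta)+f(-\theta))$ for $\hat E$ and the odd part for $\hat g$. The proof of the next theorem is in Appendix D.

**Theorem 3.** *Let $\tau_n=\tau$ be constant, with $\tau,\beta\in(0,1]$ and $\tau+\beta<2$. There is $C=C(\tau,\beta)$ such that the following holds for every initialization and every $\epsilon\in(0,\frac12)$.*

*(i) Use independent samples, with $d\ge C$ and $J\ge Cd^2$. With probability at least $1-1/N_d$, we have $\|\Sigma_n-I\|\le\epsilon$ and $\|v_n\|\le\epsilon$ whenever*
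$$C\Big(N_\circ+\frac dJ\big(\|v_0\|^2+\|\Sigma_0\|\big)\Big)\le n\le N_d .$$

*(ii) Use antithetic pairs, with any $d\ge1$, $k\ge\max\{d,C\}$ and $J\ge Ck^2$. With probability at least $1-1/N_k$, the same accuracy holds whenever $CN_\circ\le n\le N_k$.*

*Remark 2.* Take a constant $\tau\le\tau_\star$, and $d,J$ as in Theorems 2 and 3(i). If $R\ge2$ and $(J/d)\log R\le R^2\le N_d$, then halving the error from (4) takes $\Theta(dR^2)$ evaluations with high probability. In this range, changing the batch size affects the cost by at most a constant factor. ◊

### 3.3. The default batch size

The batch size $J=4d$ used in [1] lies outside Theorem 2. In high dimension it fails in a different way. The proof is also in Appendix D.

**Proposition 4.** *Let $J=4d$, let $\tau_n\in[\tau_{\min},1]$ be deterministic with $\tau_{\min}>0$, and let $d\ge d_0(\beta,\tau_{\min})$. If $\Sigma_0=I$ and $\|v_0\|\ge d^{1/4}$, then with probability at least $1-1/N_d$,*
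$$\lambda_{\min}(\Sigma_n)\le\exp(-nd^{-1/5})\qquad\text{for all } n\le N_d .$$

This statement is asymptotic in $d$ and does not conflict with the experiments of [1], where $d\le50$.

## 4. Conclusions

The logarithmic warm-up of the adaptive exponential integrator does not extend to independent sampling. In the regime of Remark 2, the cost is of the order of the dimension times the initial KL divergence. On Gaussian targets, antithetic sampling with large enough batches recovers the noise-free iteration count.

The constants in Theorem 1 come from compactness, and those in Theorem 2 are very conservative. We have not determined the sharp exponent in fixed dimension, or whether Theorem 2 holds for large constant steps or from $\Sigma_0=I$.

## Appendix A. Estimates for the Monte Carlo errors

Let $P$ be a nonzero polynomial of degree $m$ in independent standard normal variables, with values in a Euclidean space. Hypercontractivity [14] gives, for $p\ge2$,
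$$\|P\|_{L^p}\le(p-1)^{m/2}\|P\|_{L^2},\qquad \mathbb P(\|P\|>t\|P\|_{L^2})\le C_me^{-c_mt^{2/m}}. \tag{5}$$
For scalar $P$, the Carbery–Wright inequality [15] gives
$$\mathbb P(|P|\le t\|P\|_{L^2})\le C_mt^{1/m}. \tag{6}$$

Constants in this appendix are absolute. Call an event *$k$-likely* if it fails with probability at most $Ce^{-ck^{1/24}}$. For large $k$, any $O(kN_k)$ such events hold together with probability at least $1-1/(2N_k)$. Along the iteration, we apply the following lemma conditionally on the past.

**Lemma 5.** *Let $A$ be any symmetric matrix, $g$ any vector, $J\ge2$ and $\nu^2=Vd/J$.*

*(a) For symmetric $U$ and any vector $a$, $\mathbb E(\operatorname{tr}U\Omega)^2\le C\|U\|_F^2V/J$ and $\mathbb E(a^Tu)^2\le C\|a\|^2V/J$. If $d\ge2$, then $\mathbb E\Omega_{12}^2\ge V/J$ in every orthonormal basis.*

*(b) If $k\ge d$ and $J\ge k^2$, then $\|\Omega\|+\|u\|\le C_0\sqrt{Vk/J}$ is $k$-likely. If $J=4d$, then $\|\Omega\|\le Cd^{1/12}\nu$ is $d$-likely.*

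*(c) Let $d$ be large, $J\ge d$, $\|a\|=1$ and $0\preceq Q\preceq I$. It is $d$-likely that $|a^T\Omega a|\le d^{-1/4}\nu$, that $\|\Omega a\|\ge c\nu$, and that*
$$\Big|a^T\Omega Q\Omega a-\frac{\operatorname{tr}Q}{J}\big(\|g\|^2+2(a^Tg)^2\big)\Big|\le C\Big(d^{-1/4}\nu^2+\frac dJ\|A\|_F^2\Big).$$

*Proof.* **Step 1. Variances.** Let $q=\theta\theta^T-I$. Then $\Omega=\Omega^{(1)}-\Omega^{(2)}$, with uncorrelated terms
$$\Omega^{(1)}=\frac1J\sum_j(f_jq_j-A),\qquad \Omega^{(2)}=\frac1{J(J-1)}\sum_{i\ne j}f_iq_j .$$
By Cauchy–Schwarz and (5), their pairings with $U$ have variances at most $C\|U\|_F^2V/J$ and $C\|U\|_F^2V/J^2$. The same argument applies to $u$, with $\theta$ in place of $q$.

Gaussian integration by parts gives $\mathbb E[\theta_1^2\theta_2^2f^2]=\mathbb E[(1+\partial_1^2)(1+\partial_2^2)f^2]$. Hence
$$\operatorname{Var}(f\theta_1\theta_2)=V+2\sum_{i=1,2}\big(g_i^2+\|Ae_i\|^2\big)+3A_{12}^2+2A_{11}A_{22}\ \ge V. \tag{7}$$
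This proves (a).

**Step 2. Spectral norms.** For a unit vector $a$, let $\xi=f\mathbf 1_{\{|f|\le\Theta\}}a^Tqa$. Its mean is within $CV/\Theta$ of $a^TAa$, and $\mathbb E|\xi|^m\le C^mm!\,V\Theta^{m-2}$ for $m\ge2$. Bernstein's inequality on a $\frac14$-net with at most $9^d$ points gives
$$\|\Omega^{(1)}\|\le C\big(\sqrt{Vk/J}+\Theta k/J+V/\Theta\big),$$
except with probability $2e^{-k}+CJe^{-c\Theta/\sqrt V}$. By (5), the bound $\|\Omega^{(2)}\|_F\le Ck^{1/12}\sqrt V d/J$ is $k$-likely.

If $J\ge k^2$, take $\Theta=\sqrt{VJ/k}$ and note that $J\le(J/k)^2$. If $J=4d$, take $k=d$ and $\Theta=d^{1/12}\sqrt V$. The argument for $u$ is the same. This proves (b).

**Step 3. Quadratic forms.** The first claim in (c) follows from (a) and (5). Write $\Omega^{(1)}a=J^{-1}\sum_jX_j$, where $X=fqa-Aa$ has covariance $\Gamma\preceq CVI$. By (7), $\operatorname{tr}\Gamma\ge(d-1)V$, and every unit vector $e\perp a,g$ satisfies
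$$e^T\Gamma e=\|g\|^2+2(a^Tg)^2+O(\|A\|_F^2).$$
The matrix $\Gamma$ differs from its compression to $\{a,g\}^\perp$ by a matrix of rank at most four and norm $O(V)$. Therefore
$$\operatorname{tr}(Q\Gamma)=\operatorname{tr}Q\,\big(\|g\|^2+2(a^Tg)^2\big)+O(d\|A\|_F^2+V).$$
The polynomial $J^{-2}\sum_{i,j}X_i^TQX_j$ has degree at most eight and mean $\operatorname{tr}(Q\Gamma)/J$. Its variance is at most $CV^2(d/J^2+d^2/J^3)\le C\nu^4/d$. Also $\|\Omega^{(2)}a\|_{L^2}\le C\nu/\sqrt J$. Applying (5) with $t=d^{1/4}$, for both $Q$ and $I$, proves (c). ∎

## Appendix B. Proof of Theorem 1

Here $d=2$, and constants depend only on $\beta$. The step $h$ is correlated with $\hat E$, so $\mathbb EY$ need not be a multiple of $A$. We first establish two signs in the large-batch limit.

**Lemma 6.** *Let $W$ be symmetric, with independent centered normal entries $W_{11},W_{22},W_{12}$ of variances $10,2,3$. Let $X=A+W$ and $\psi(t)=\min\{\tau,\beta/t\}$, where $\tau\in(0,\infty]$.*

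*(a) If $0\ne A\succeq0$, then $\mathbb E[\psi(\|X\|)\operatorname{tr}X]>0$.*

*(b) If $A=aI$ with $a>0$, then $\mathbb E[\psi(\|X\|)X]\succ0$.*

*Proof.* (a) Write $X_{11}=t+z$ and $X_{22}=t-z$, so that $\|X\|=|t|+(z^2+X_{12}^2)^{1/2}$. The density of $(t,z)$ is proportional to
$$\exp\big(-\tfrac3{10}(t^2+z^2)+\tfrac25tz+\mu_+t+\mu_-z\big),\qquad \mu_\pm=\tfrac1{10}A_{11}\pm\tfrac12A_{22},$$
with $\mu_+>0$.

If $\mu_-\ge0$, sum over the four points $(\pm t,\pm z)$ with $t,z>0$. Their contribution is a positive multiple of
$$e^{2tz/5}\sinh(\mu_+t+\mu_-z)+e^{-2tz/5}\sinh(\mu_+t-\mu_-z)>0 .$$

Suppose $\mu_-<0$. Given $t$, the variable $z$ is normal with fixed variance and mean $\frac53(\frac25t+\mu_-)$. For $t>0$, this makes $|z|$ stochastically smaller given $t$ than given $-t$. Hence $\mathbb E[\psi\mid t]\ge\mathbb E[\psi\mid -t]$. Since $t$ is normal with positive mean, (a) follows.

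(b) The off-diagonal mean vanishes by symmetry. Fix a diagonal entry. Condition on $X_{12}$, on the absolute value $p$ of this entry, and on the absolute value $q$ of the other one. Let $n_+$ and $n_-$ be the values of $\|X\|$ when the two signs agree and disagree.

With $m=\max\{p,q\}$ and $l=\min\{p,q\}$, we have $n_\pm\ge m$ and $(n_\pm-m)(n_\pm\mp l)=X_{12}^2$. Subtract these equations and set $y=(n_++n_-)/m\ge2$. This gives
$$0\le\frac{n_+-n_-}{n_++n_-}=\frac lm\,\frac{y-2}{y(y-1)}<\frac{p}{5q}, \tag{8}$$
because $y^2-6y+10>0$.

Let $b_1$ and $b_2$ be $ap$ and $aq$ divided by the variances of the respective entries. Then $b_1/b_2\ge p/(5q)$. The four sign choices contribute a positive multiple of
$$\psi(n_+)\sinh(b_2+b_1)-\psi(n_-)\sinh(b_2-b_1).$$
This is positive if $b_2\le b_1$. Otherwise, use (8) and the monotonicity of $t\psi(t)$ and $\sinh(t)/t$:
$$\frac{\psi(n_-)}{\psi(n_+)}\le\frac{n_+}{n_-}<\frac{b_2+b_1}{b_2-b_1}\le\frac{\sinh(b_2+b_1)}{\sinh(b_2-b_1)} .\qquad ∎$$

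For any $(A,g)\ne0$ and $\tau>0$, define $Y$ by (1)–(2). Put
$$S=\|A\|+\sqrt{V/J},\qquad \omega=\|A\|/S,\qquad r=\min\{1,\tau S\}.$$
Lemma 5(a) and (5) give $\mathbb E\|\hat E\|^k\le CS^k$ and $\mathbb E\|Y\|^k\le Cr^k$ for $k\le3$. For $B\succeq0$ of trace one, let $\ell_B(Y)=\log\operatorname{tr}(Be^Y)$. Jensen's inequality gives $\ell_B(Y)\ge\operatorname{tr}(BY)$.

**Lemma 7.** *There are $J_0,c>0$ and $\eta\in(0,1]$ such that the following holds for $J\ge J_0$, uniformly in $A,g,\tau,B$.*

*(a) If $A\succeq0$, then $\mathbb E[\operatorname{tr}Y+\eta\ell_B(Y)]\ge cr^2$.*

*(b) If $A=-I$, then $\mathbb E\ell_B(-Y)\ge cr^2$.*

*(c) If $A=0$, then $\mathbb EY=0$ and $\mathbb E\ell_B(\pm Y)\ge cr^2$.*

*(d) If $Y_0$ is computed from $(A_0,g)$ with the same samples, then $\mathbb E\|Y-Y_0\|\le C(\|A-A_0\|/S)^{1/5}$. Moreover, $\mathbb P(\|h\hat g\|>t)\le C(\sqrt J/t)^{1/5}$.*

*Proof.* **Step 1. Limits of parameter sequences.** Take any sequence of parameters with $J\to\infty$. Rotate so that $g$ is a nonnegative multiple of $e_1$. Pass to a subsequence along which $A/S$, $B$ and $\tau S\in[0,\infty]$ converge.

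Suppose first that $r\to0$. Since $Y=\tau\hat E$ unless $\|\tau\hat E\|>\beta$, the third-moment bound gives
$$\mathbb EY=\tau A+O(r^3),\qquad \mathbb EY_{12}^2\ge r^2(1-\omega)^2-O(r^3). \tag{9}$$
These estimates hold whenever $r<1$, in every orthonormal basis. In an eigenbasis of $B$, we have $\operatorname{tr}(BY^2)-(\operatorname{tr}BY)^2\ge Y_{12}^2$. Taylor expansion therefore yields
$$\mathbb E\ell_B(\pm Y)\ge\pm\tau\operatorname{tr}(BA)+\tfrac12r^2(1-\omega)^2-O(r^3). \tag{10}$$

Suppose instead that $r$ has a positive limit. The part of $\Omega/S$ coming from $A$ tends to zero by Lemma 5(a). The central limit theorem for $\theta_1(\theta\theta^T-I)$ shows that $\hat E/S$ converges in law to $A_\infty+(1-\omega_\infty)W$. Hence the bounded variables $Y$ converge in law to some $Y_\infty$.

If $\omega_\infty=0$, then $Y_\infty$ has a symmetric law, and strict Jensen gives $\mathbb E\ell_B(\pm Y_\infty)>0$. If $\omega_\infty>0$, Lemma 6 gives, after rescaling, $\mathbb E\operatorname{tr}Y_\infty>0$ in case (a) and $\mathbb EY_\infty\prec0$ in case (b). These two signs are immediate if $\omega_\infty=1$.

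**Step 2. Uniform bounds.** In case (b), Step 1 shows that every sequence with $J\to\infty$ has $\liminf\mathbb E\ell_B(-Y)/r^2>0$. This proves (b).

In case (a), let $D_1=\mathbb E\operatorname{tr}Y/r^2$ and $D_2=\mathbb E\ell_B(Y)/r^2$. By Step 1, every such sequence has $\liminf D_1\ge0$ and $\liminf\max\{D_1,D_2\}>0$. Thus $\max\{D_1,D_2\}\ge c_1$ for all large $J$. Also $D_2\ge-C$, by (10) if $r<1$ and by $\|Y\|\le1$ otherwise. Take $\eta\le c_1/(2C)$, and then $J_0$ so large that $D_1\ge-\eta c_1/2$. This proves (a).

If $A=0$, negating all samples negates $Y$. So (c) follows from (a).

**Step 3. Perturbation.** The polynomial $\|\hat E\|_F^2$ has degree at most eight and mean at least $S^2/2$. By (6), $\mathbb P(\|\hat E\|\le\rho S)\le C\rho^{1/4}$. Since $Y=\beta\hat E/\max\{\beta/\tau,\|\hat E\|\}$, we have $\|Y-Y_0\|\le2\|\hat E-\hat E_0\|/\|\hat E\|$. Consequently,
$$\mathbb E\|Y-Y_0\|\le C\rho^{1/4}+C\|A-A_0\|/(\rho S).$$
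Similarly, $\mathbb E\|\hat g\|\le C\sqrt JS$ gives $\mathbb P(\|h\hat g\|>t)\le C\rho^{1/4}+C\sqrt J/(t\rho)$. Optimizing over $\rho$ proves (d). ∎

*Proof of Theorem 1.* **Step 1. Three potentials.** Let $z=L^{-1}v$ and define
$$B=\frac{M^{-1}}{\operatorname{tr}M^{-1}}=I-\frac M{\operatorname{tr}M},\qquad D=\frac{\|z\|^2}{\operatorname{tr}M^{-1}}\le\|v\|^2,\qquad \chi=\Big(\frac{z^TMz}{\|z\|^2\operatorname{tr}M}\Big)^{1/2}\le1 .$$
We show that the iterates stay in the region
$$\lambda_{\min}(M)\le R^{0.1},\qquad \operatorname{tr}M\ge R^{-0.1},\qquad D\ge R^{1.9}. \tag{11}$$
For small constants $0<\delta\ll\alpha\ll1$, set
$$F_1=\Big(\frac{\det M}{(\operatorname{tr}M^{-1})^{\eta}}\Big)^{\alpha},\qquad F_2=(R^{0.07}\operatorname{tr}M)^{-\alpha},\qquad F_3=(R^2/D)^{\delta}(1+\chi^\alpha).$$
The sum $F=1+F_1+F_2+F_3$ is initially $O(1)$. Outside (11) it exceeds a fixed positive power of $R$.

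Below we condition on a state in (11), and assume $J_0\le J\le R^{0.01}$.

**Step 2. The eigenvalues.** By (3),
$$F_1'/F_1=e^{-\alpha(\operatorname{tr}Y+\eta\ell_B(Y))},\qquad F_2'/F_2=e^{-\alpha\ell_{I-B}(-Y)} .$$
Both ratios are bounded Lipschitz functions of $Y$. Observe that $|\xi|\le C\|Y\|$ and $\mathbb E\xi\ge cr^2$ imply $\mathbb Ee^{-\alpha\xi}\le1$ for small $\alpha$.

If $S\ge R^{0.1}$, compare with $A_0=M$. Lemma 7(a,d) gives $\mathbb EF_1'\le(1+CR^{-0.02})F_1$. Otherwise $\|M\|\le2R^{0.1}$ and $\lambda_{\min}(M)\le\|g\|^2/\|v\|^2\le R^{-1.69}$, so $F_1'\le CR^{-\alpha}$.

If $\operatorname{tr}M\le R^{-0.05}$, compare with $A_0=-I$. Lemma 7(b,d) gives $\mathbb EF_2'\le(1+CR^{-0.01})F_2$. Otherwise $F_2'\le CR^{-0.02\alpha}$.

**Step 3. The error in the thin direction.** We have $z'=G^{1/2}(z-h\hat g)$, and (11) gives $\|z\|\ge R^{0.9}$. By Lemma 7(d), the event $\mathcal E=\{\|h\hat g\|\le R^{0.1}\}$ fails with probability $O(R^{-0.01})$.

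On $\mathcal E$, omitting $h\hat g$ changes $\log D'$ and $\chi'$ by $O(R^{-0.8})$. With $\Pi=zz^T/\|z\|^2$, it follows that
$$\frac{F_3'}{F_3}\le(1+CR^{-0.8\alpha})\,\Psi(Y),\qquad \Psi(Y)=\frac{e^{\delta U_1}(1+\chi^\alpha e^{\alpha U_2})}{1+\chi^\alpha},$$
where
$$U_1=\ell_B(Y)-\ell_\Pi(Y),\qquad U_2=-\tfrac12\ell_\Pi(Y)-\tfrac12\ell_{I-B}(-Y).$$
Since $\operatorname{tr}(B\Pi)=1-\chi^2$, we have $\|B-\Pi\|_F^2\le2\chi^2$. Hence $U_1=\operatorname{tr}((B-\Pi)Y)+O(\chi\|Y\|^2)$.

If $\chi\le R^{-0.1}$, then $\Psi\le1+CR^{-0.1\alpha}$. If $\chi>R^{-0.1}$, then
$$\|g\|=\|Mz\|\ge\chi^2\|z\|\operatorname{tr}M\ge R^{0.7}\operatorname{tr}M,\qquad \|A\|\le R^{0.1}\operatorname{tr}M .$$
Thus $\|A\|/S\le R^{-1/2}$, and we compare with $A_0=0$. For that model, Lemma 7(c) gives
$$\mathbb Ee^{\delta U_1}\le1+C\delta\chi r^2,\qquad \mathbb Ee^{\delta U_1+\alpha U_2}\le1-c\alpha r^2+C(\delta+\alpha^2)r^2 .$$
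As $\chi\le\chi^\alpha$, choosing first $\alpha$ and then $\delta$ small gives $\mathbb E\Psi(Y_0)\le1$. The function $\Psi$ is Lipschitz, so Lemma 7(d) gives $\mathbb E\Psi(Y)\le1+CR^{-0.1}$.

**Step 4. Stopping.** For some $c_1>0$ and all large $R$, we have shown that
$$\mathbb E[F'\mathbf 1_{\mathcal E}]\le(1+R^{-c_1})F,\qquad \mathbb P(\mathcal E^c)\le R^{-c_1},$$
and that $F\ge R^{c_1}$ outside (11). Let $c=\min\{c_1/3,0.01\}$.

Stop when (11) fails or when the next batch would exceed the budget $R^c$. Set $F$ to zero once $\mathcal E$ fails. The stopped process $(1+R^{-c_1})^{-n}F_n$ is a nonnegative supermartingale, and it runs for at most $R^c$ steps. By Markov's inequality, (11) fails within the budget with probability at most $CR^{-c_1}+R^{c-c_1}\le R^{-c}$. ∎

## Appendix C. Proof of Theorem 2

We show that $\tau_n\|g_n\|^2$ remains $O(J/d)$.

**Step 1. The first $n_0$ iterations.** We may assume that $R$ is large in terms of $n_0$, since otherwise the claim is trivial. Without noise, for $n\le n_0$ we have $M=\operatorname{diag}(\lambda_n,1,\dots,1)$ with $R^{-2}\le\lambda_n\le e^{n_0}R^{-2}$. Also $v_n\in[R/2,R]\,e_1$. So $g$ is parallel to $e_1$ and $\frac14\le\|g\|^2\le e^{n_0}$.

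The map $(M,g,\Omega,u)\mapsto(M',g')$ is Lipschitz on bounded sets, uniformly in $d$ and in $\tau\le1$. On such sets, Lemma 5(b) gives $\|\Omega\|+\|u\|=O(d/\sqrt J)$. By induction, if $J/d^2$ is large in terms of $n_0$, then for $n\le n_0$,
$$\|M\|\le2,\qquad M+gg^T\succeq I/10,\qquad \|g\|^2\le2e^{n_0}. \tag{12}$$
By (3), each of these steps reduces $\|v\|^2$ by at most a constant depending on $n_0$.

**Step 2. The trapping region.** From now on $n\ge n_0$ and $\tau=\tau_n$. The notation $O(\cdot)$ hides absolute constants. The notation $o(1)$ means a quantity that is uniformly small when $\tau_\star$, $1/d$ and $d^2/J$ are small.

Put $\gamma=\sqrt{\tau d/J}\,g$ and $x=\|\gamma\|^2$. Define an auxiliary shift by
$$s_{n_0}=1/100,\qquad s'=s(1+\tau\ell),\qquad \ell=1-x/2-10s,$$
and set
$$Q=(M+sI)^{-1},\qquad T=\gamma^TQ\gamma,\qquad H=(M+gg^T)^{-1}.$$
With $C_0$ from Lemma 5, let $C_1=3+8C_0^2$, $x_\star=e^{306C_1+6}$ and $C_2=2C_0\sqrt{x_\star}+2$. The region is defined by
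$$\begin{aligned}
F_1&=s\operatorname{tr}H/d\le0.11, & F_2&=T\le17,\\
F_3&=5T-\log s\le96, & F_4&=18C_1T+\log(1+x)\le306C_1+6,\\
F_5&=\operatorname{tr}M^2/d\le16C_1^2x_\star^2+1,\qquad & \sqrt\tau\,&\|M\|\le C_2 .
\end{aligned} \tag{13}$$
By (12), these conditions hold at time $n_0$, with slack at least $0.01$ for each $F_i$. While they hold, $1+x\le x_\star$ and $e^{-96}\le s\le\frac1{10}$.

Decreasing $\tau$ cannot increase any of these six quantities. We may therefore compute their next values with the current $\tau$.

Condition on a state in (13). Set
$$Z=\sqrt\tau\,\Omega,\qquad w=\sqrt{\tau d/J}\,u,\qquad y=Q\gamma .$$
Since $\|A\|_F^2=O(d)$, we have $\tau\nu^2=x+o(1)$. We work on the following likely events from Lemma 5:
$$\|Z\|^2\le C_0^2(1+x),\qquad \|w\|=o(1),\qquad \|u\|^2\le\|g\|^2+o(1), \tag{14}$$
$$a^TZKZa=\frac{\operatorname{tr}K}d\big(x\|a\|^2+2(a^T\gamma)^2\big)+o(1)\|a\|^2 . \tag{15}$$
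We require (15) for $a=y$ with $K\in\{I,sQ\}$, and for each vector of an eigenbasis of $H$ with $K=I$. On these events $\tau\|\hat E\|=O(\sqrt\tau)\le\beta$. Hence $h=\tau$ and $Y=\tau A+\sqrt\tau Z$.

Say that a quantity $F$ has *drift at most* $\mathcal D$ if, on these events,
$$F'\le F+\tau(\mathcal D+o(1))+\sqrt\tau\,\zeta .$$
Here $\zeta$ must be a centered polynomial of degree at most four in the samples, with standard deviation $O(d^{-1/2})$. By Lemma 5(a), this permits $\zeta=\operatorname{tr}(UZ)+a^Tw$ for any $U,a$ determined by the state with $\|U\|_F+\|a\|=O(1)$.

**Step 3. Bounds on $M$ and $x$.** For $j=1,2$, use $e^{-jY}\preceq I-jY+j^2Y^2$ and $Y^2\preceq2\tau^2(M^2+I)+2\tau Z^2$. Since $\tau\|M\|=o(1)$, we obtain
$$G^{-j}\preceq\big(1+C_1\tau(1+x)\big)I-j\sqrt\tau Z-\tfrac\tau2M. \tag{16}$$
It follows that
$$\|M'\|=\|M^{1/2}G^{-1}M^{1/2}\|\le\max_{0\le\mu\le C_2/\sqrt\tau}\mu\big(1+\tfrac12C_2\sqrt\tau-\tfrac12\tau\mu\big)=C_2/\sqrt\tau .$$
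So the last condition in (13) is preserved.

Next, $\operatorname{tr}M'^2\le\operatorname{tr}(M^2G^{-2})$ and $\operatorname{tr}M^3/d\ge F_5^{3/2}$. By (16), $F_5$ has drift at most
$$\mathcal D_5=C_1x_\star F_5-\tfrac12F_5^{3/2}.$$

Let $\tilde\gamma=\gamma-\tau M(\gamma+w)$ and $\mu=\gamma^TM\gamma$, so that $x'=\tilde\gamma^TG^{-1}\tilde\gamma$. We have $\|\tau M\gamma\|^2=O(\tau^{3/2})\mu$ and $\|\tau Mw\|=o(\sqrt\tau)$. Therefore
$$\|\tilde\gamma\|^2\le x-\tau\mu-2\tau\gamma^TMw+o(\tau),$$
$$\sqrt\tau\,|\tilde\gamma^TZ\tilde\gamma-\gamma^TZ\gamma|\le O(\tau^{5/4}\sqrt\mu)+o(\tau)\le\tau\mu+o(\tau).$$
By (16), $x$ has drift at most $C_1x(1+x)$, with $\zeta=-\gamma^TZ\gamma-2\sqrt\tau\,\gamma^TMw$. By concavity, $\log(1+x)$ has drift at most $C_1x$.

**Step 4. The inverse trace.** By (3), $\operatorname{tr}H'=\operatorname{tr}(G\tilde H)$, where $\tilde H=(M+\tilde g\tilde g^T)^{-1}$ and $\tilde g=g-\tau M\hat g$. For every vector $a$,
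$$a^THa=\min_{t\in\mathbb R}\big\{(a-tg)^TM^{-1}(a-tg)+t^2\big\}.$$
Insert the minimizer $t$, which satisfies $t^2\le a^THa$, into the same formula for $\tilde H$:
$$a^T\tilde Ha\le a^THa+2\tau t\,a^T\hat g-\tau t^2\big(2g^T\hat g-\tau\hat g^TM\hat g\big).$$
Since $2g^T\hat g=\|g\|^2+\|\hat g\|^2-\|u\|^2$, (14) bounds the last bracket below by $\frac12\|\hat g\|^2-o(1)$. Completing the square gives $\tilde H\preceq(1+o(\tau))H+2\tau\Pi$, where $\Pi$ projects onto the span of $\hat g$. Thus $\operatorname{tr}H'\le\operatorname{tr}(GH)+o(\tau d)$.

From $H\preceq M^{-1}$ we get $\operatorname{tr}(HA)\le d-\operatorname{tr}H$ and $\|AH^{1/2}\|_F^2\le\operatorname{tr}M+\operatorname{tr}H=O(d)$. Moreover $\gamma^TH\gamma\le1$, so (15) gives $\operatorname{tr}(HZ^2)=x\operatorname{tr}H+o(d)$. Expanding $G=I+Y+\frac12Y^2+O(\tau^{3/2})$ now yields
$$\operatorname{tr}H'\le\operatorname{tr}H+\tau\big(d-(1-x/2)\operatorname{tr}H+o(d)\big)+\sqrt\tau\operatorname{tr}(HZ).$$
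Multiplication by $s'/d$ cancels the term containing $1-x/2$. Hence $F_1$ has drift at most
$$\mathcal D_1=s(1-10F_1).$$

**Step 5. The resolvent.** By (3), $T'=\tilde\gamma^T(M+s'G)^{-1}\tilde\gamma$. Put
$$\Delta=s'G-sI=s\big(Y+\tfrac12Y^2+\tau\ell I\big)+O(\tau^{3/2}).$$
We have $\|Q\|=O(1)$ and $\|QM\|\le1$. Hence $Q\tilde\gamma=y+O(\tau)$ and $Yy=\sqrt\tau Zy+O(\tau)$. Using also $\tau^2\|M\|=O(\tau^{3/2})$, the resolvent expansion gives
$$T'=T-2\tau y^TM\gamma-y^T\Delta y+\tau s^2y^TZQZy+o(\tau).$$
Here $y^TM\gamma=x-sT$ and $y^TMy=T-s\|y\|^2$. Let $q=s\operatorname{tr}Q/d$. By (15),
$$y^T\Delta y=s\sqrt\tau\,y^TZy+\tau s\big(T+T^2-11s\|y\|^2\big)+o(\tau),$$
$$s^2y^TZQZy=sq\big(x\|y\|^2+2T^2\big)+o(1).$$
Since $s\|y\|^2\le T$, the drift of $T$ is at most
$$-(2-qT)x+sT\big(12-(1-2q)T\big).$$
The matrix $Q-(M+gg^T+sI)^{-1}$ has rank at most one and norm at most $1/s$. So $q\le F_1+1/d\le\frac19$. As $T\le17$, the quantity $F_2=T$ has drift at most
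$$\mathcal D_2=-x/9+sT\big(12-\tfrac79T\big)\le-x/9+47s .$$
Combining this with the definition of $s'$ and with Step 3, the drifts of $F_3$ and $F_4$ are at most
$$\mathcal D_3=-1+245s,\qquad \mathcal D_4=C_1(85-x).$$

**Step 6. Confinement.** Each $\mathcal D_i$ is $O(1)$. Each is also at most $-c_1$, for an absolute $c_1>0$, when $F_i$ is within $0.005$ of its bound in (13). Indeed:

- If $F_1\ge0.105$, then $\mathcal D_1\le-s/20$.
- If $F_2\ge16$, then $\mathcal D_2\le-7s$.
- If $F_3\ge95$, then $s\le e^{-10}$ and $\mathcal D_3\le-\frac12$.
- If $F_4\ge306C_1+5$, then $x\ge e^5-1$ and $\mathcal D_4\le-C_1$.
- If $F_5\ge16C_1^2x_\star^2$, then $\mathcal D_5\le-C_1x_\star F_5$.

It remains to control the five sequences $\zeta_n$, which we set to zero after the first exit from (13). By (5), truncating $\zeta_n$ at $d^{-1/4}$ changes it with probability $O(e^{-cd^{1/8}})$, and changes its conditional mean by at most the same order. Let $\bar\zeta_n$ be the truncated and recentered variable. By Hoeffding's lemma, for each $m$ the process
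$$\exp\Big(d^{1/4}\sum_{k=m}^n\sqrt{\tau_k}\,\bar\zeta_k-\frac12\sum_{k=m}^n\tau_k\Big)$$
is a supermartingale. It exceeds $e^{d^{1/8}}$ with probability at most $e^{-d^{1/8}}$. A union bound shows that, with probability at least $1-1/N_d$, all the likely events hold until the first exit, and
$$\sum_{k=m}^n\sqrt{\tau_k}\,\zeta_k\le o(1)\Big(1+\sum_{k=m}^n\tau_k\Big)\qquad\text{for all } n_0\le m\le n\le N_d .$$

Suppose that on this event the first exit occurs at time $n+1\le N_d$, through $F_i$. Let $m\le n$ be the last time at which $F_i$ had slack at least $0.005$. Between times $m$ and $n+1$, it increases by at most
$$O(\tau_m)+o(1)+\sum_{k=m+1}^n\big(o(1)-c_1\big)\tau_k<0.005,$$
a contradiction. Thus (13) holds up to time $N_d$. By (3), each step reduces $\|v\|^2$ by at most
$$2\tau g^T\hat g=\frac{2J}d\,\gamma^T(\gamma+w)=O(J/d).\qquad ∎$$

## Appendix D. Proofs of Theorem 3 and Proposition 4

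*Proof of Theorem 3.* Constants may depend on $\tau$ and $\beta$. Fix a small $\delta>0$; a subscript marks dependence on it.

**Step 1. Step sizes and the mean.** Put $a=\|A\|$. Let $\sigma=C_0\|g\|\sqrt{d/J}$ in case (i), and $\sigma=0$ in case (ii). Apply Lemma 5(b), separately to the even and odd parts of $f$ in case (ii). If the constant in the theorem is large, we may assume at every step that
$$\|\Omega\|\le\delta a+\sigma,\qquad \|u\|\le\delta\|g\|+\delta a .$$
In case (ii), the term $\delta a$ is absent from the second bound.

Call a step *quiet* if $\sigma\le\delta(1+a)$, and *noisy* otherwise. In a quiet step, $h\ge c/(1+a)$ and $ha\le\beta+C\delta$.

Noisy steps occur only in case (i), and they have $h\ge c_\delta/\sigma$. Apply Lemma 5(c) to an eigenvector of $A$ whose eigenvalue has modulus $a$. It gives $a\le\|\hat E\|+d^{-1/4}\nu$ and $c\nu\le\|\hat E\|+a$. So again $ha\le\beta+\delta$ for large $d$.

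Hence $h\|M\|\le2-c$ at every step. By (3) and Young's inequality,
$$\|v'\|^2\le\|v\|^2-ch\|g\|^2+C\delta^2ha^2, \tag{17}$$
where the last term is absent in case (ii).

**Step 2. The covariance in a quiet step.** Let $p=\max\{\log\|M\|,0\}$, $l=\|\log M\|$ and $P=p+l$. The matrices $e^{-Y}$ and $e^{-hA}$ are comparable in the positive semidefinite order, within factors $e^{\pm Ch\|\Omega\|}$. Up to an error $Ch\|\Omega\|$, each log-eigenvalue $t$ of $M$ is therefore mapped to $\phi(t)=t-h(e^t-1)$. Here $ce^{-p}\le h\le1$.

If $t\le0$, monotonicity gives $-l+h(1-e^{-l})\le\phi(t)\le0$. If $t\ge0$, then $h(e^t-1)\le\min\{e^t-1,1.01\}\le3t/2$, so $\phi(t)\ge-t/2$. Splitting at $t=p-\frac12\min\{p,1\}$ also gives $\phi(t)\le p-c\min\{p,1\}$.

Thus, up to errors $Ch\|\Omega\|$, the quantity $p$ decreases by $c\min\{p,1\}$ and $l$ decreases by $ce^{-p}\min\{l,1\}$. Since $ha\le C\min\{P,1\}$, we obtain
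$$P'\le P-c\min\{P,1\}+C\sigma/(1+a),\qquad\text{and }\ p'\le p-c\ \text{ if } p\ge1. \tag{18}$$

In case (ii), every step is quiet and $\|v\|$ never increases. After $O(P_0)$ steps we have $P\le1$. From then on, $P$ and $\|v\|$ decay geometrically. This proves (ii).

**Step 3. Independent samples.** Let $U=\|v\|^2+\|M\|$. Every step satisfies $P'\le P+2$ and $\|M'\|\le e\|M\|$. In a quiet step, (17) and (18) give $U'\le U-ch\|g\|^2+C$. In a noisy step, $h\|g\|^2\ge c_\delta(1+a)J/d$. Hence $U'\le U-c_\delta J/d$ when $J/d$ is large.

Define $\mathcal G=\{P\le1,\ eC_0^2\|v\|^2d/J\le\delta^2\}$. A quiet step with $P\le1$ that starts outside $\mathcal G$ also decreases $U$ by $c_\delta J/d$. A quiet step with $P>1$ decreases $P$ by $c$. Choose $K$ large and then $d/J$ small. Then $W=P+KUd/J$ decreases by a constant at every step outside $\mathcal G$. So $\mathcal G$ is reached within $O(W_0)$ steps, and at that time $\|v\|^2\le U_0+O(W_0)$.

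In $\mathcal G$, all steps are quiet and $\sigma\le\min\{\delta,C\|v\|\sqrt{d/J}\}$. Moreover,
$$P'\le(1-c)P+C\sigma,\qquad \|v'\|^2\le(1-c)\|v\|^2+C\delta^2P^2 .$$
Therefore $\mathcal G$ is invariant and $P+\|v\|$ contracts geometrically. This proves (i). ∎

*Proof of Proposition 4.* Suppose that $V\ge\sqrt d$, as holds initially. Then $\nu=\sqrt V/2\ge d^{1/4}/2$ and $\|A\|\le3\nu$. We work on the likely events of Lemma 5(b), and of Lemma 5(c) for an orthonormal eigenbasis $(e_i)$ of $M$.

Part (b) gives $h\nu\ge cd^{-1/12}$. By part (c), the component of $Ye_i$ orthogonal to $e_i$ has norm at least $ch\nu$. Since $A\succeq-I$, it also gives $e_i^TYe_i\ge-3d^{-1/4}h\nu$. Using $e^t\ge1+t+t^2/3$ on $[-1,1]$, we find $e_i^TGe_i\ge1+cd^{-1/6}$ for every $i$. Hence
$$\operatorname{tr}M'^{-1}\ge(1+cd^{-1/6})\operatorname{tr}M^{-1}.$$

To continue the induction, let $\varphi$ be the logarithm truncated to $[-1,1]$. It is $e$-Lipschitz, and therefore $e$-Lipschitz on positive definite matrices in the Frobenius norm. We have $\varphi(G)=Y$, while $\varphi(M)$ is diagonal in the basis $(e_i)$. Thus
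$$cd^{5/12}\le\|Y-\varphi(M)\|_F\le e\|G-M\|_F\le e^2\|M'-I\|_F .$$
So $V'\ge cd^{5/6}\ge\sqrt d$. By induction, $\lambda_{\min}(\Sigma_n)\le d/\operatorname{tr}M_n^{-1}\le(1+cd^{-1/6})^{-n}$, which gives the claim for large $d$. ∎
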